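# A Short Proof of the Logarithmic Lower Bound for Distance-Based Boundary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distance-based rule estimates a bivariate regression function at a boundary point using only the outcomes and the distances from that point to the covariates. Cattaneo, Titiunik and Yu conjectured that its minimax expected boundary sup-loss is at least of order

$$a_n=\left(\frac{\log n}{n}\right)^{1/4}$$

at every order of smoothness. CausalSmith proved this with a hypercube of laws, Poissonization and a direct-product inequality. This paper gives a proof from one trigonometric average and one second-moment computation. For the Hölder class $\mathcal P_{\mathrm{NP}}(L,q)$, with any integer $q\ge1$ and any $L\ge4$, the risk is at least $(1/16-o(1))a_n$. The bound holds on a fixed square support, even if a different rule is used at each boundary point. The same argument gives the signed-distance lower bound on a fixed rectangle, over the class $\mathcal P_{12}(p,\nu,L)$ with $\nu\ge2$ and $L\ge L_0(p)$. We also prove the matching upper bound for that signed class without the three analytic hypotheses previously assumed.

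## 1 Introduction

A regression discontinuity design compares units on the two sides of an assignment threshold [Thistlethwaite and Campbell, 1960, Hahn et al., 2001]. With a bivariate score the threshold is a curve, and the estimand is a function along that curve [Papay et al., 2011, Reardon and Robinson, 2012, Keele and Titiunik, 2015]. A common practice is to replace each score by its distance from the point under study. Cattaneo et al. [2026], hereafter CTY, showed that this reduction can limit uniform accuracy to the order $n^{-1/4}$, however smooth the regression function is. They conjectured that the lower bound improves to $a_n$. CausalSmith [2026], hereafter CS, proved the conjecture. This paper gives a much shorter proof.

In the unsigned experiment, the rule at a boundary point $x$ observes

$$V_n(x)=\big((Y_i,\|X_i-x\|):1\le i\le n\big).$$

Theorem 1 bounds its minimax risk over $\mathcal P_{\mathrm{NP}}(L,q)$ below by $(1/16-o(1))a_n$, for every integer $q\ge1$ and every $L\ge4$. It contains Theorems 1 and 2 of CS, with a constant that depends on neither $q$ nor $L$.

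The difficulty is that each boundary point sees a different reduction of the sample. A perturbation hidden from one point may be visible from its neighbors, so the usual testing bounds do not apply directly. We handle this with one null law $P_0$ and two laws at each of $M\asymp1/a_n$ boundary points $x_j$:

- a smooth *alternative* $P_j$, whose regression function at $x_j$ exceeds the null value by $a_n/4$;
- a rough *surrogate* $Q_j$, which gives $V_n(x_j)$ exactly the same distribution as $P_j$ does, but differs from $P_0$ only within distance $a_n$ of $x_j$.

Let $A_j$ be the event that the estimate at $x_j$ is high, and let $A=\bigcup_jA_j$. For an accurate rule, $A$ is unlikely under $P_0$ and $A_j$ is likely under $P_j$. But

$$P_j^n(A_j)=Q_j^n(A_j)\le Q_j^n(A),$$

so the single event $A$ would separate $P_0$ from every surrogate. The surrogates are small disjoint bumps, and the classical second-moment argument shows that no event does this.

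In the signed experiment, the rule also knows the assignment regions and the treatment side of each observation. The same construction proves the signed lower bound of CS over $\mathcal P_{12}(p,\nu,L)$, for $\nu\ge2$ and $L\ge L_0(p)$ (Theorem 2). Theorem 3 shows that their local-polynomial estimator attains the order $a_n$ on that class, without their additional hypotheses.

Section 2 discusses earlier work. Sections 3 and 4 define the two experiments, Section 5 states the results, and Section 6 comments on their scope. The whole proof of Theorem 1 consists of the two lemmas in Appendix A and the first proof in Appendix D. Appendix B concerns only the signed experiment, and Appendix C lists the outside facts used.

## 2 Related Literature

Theorem 6 of CTY introduces the unsigned problem and proves the lower bound of order $n^{-1/4}$ for rules that apply one map at all boundary points. CS obtain the logarithmic factor, allow the map to vary with the point, and treat the signed experiment. Theirs is the only earlier proof of the logarithmic bound that we know.

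The definitions and the lower-bound rates below are theirs. So is the central analytic device: over a linear background regression, a cosine tilt of the design density can cancel a bump in the conditional mean given distance. We also take from CS the rectangular geometry, the quarter-disc check of the Gram condition, and the winsorized estimator with its truncation bound. What is new is the passage to surrogate laws, which replaces their probabilistic argument. Table 1 compares the two proofs.

| Step in the unsigned proof | CS | This paper |
|---|---|---|
| Laws in the model | $2^M$ hypercube vertices | One null and $M$ alternatives |
| Width of the smooth bump | $a_n^{1/q}$ | Fixed |
| Separating the boundary points | Marked Poisson sampling, then de-Poissonization | Not needed |
| Information bound | Disintegration and Kullback–Leibler estimates | One explicit integral |
| Simultaneous error | Maximal couplings and a direct-product inequality | $A_j\subseteq A$ and Cauchy–Schwarz |

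Table 1: The ingredients of the two proofs.

Lemma 1 is the standard second-moment bound for testing a null against a uniform mixture of single bumps [Ingster, 1993, Lepski and Tsybakov, 2000, Ingster and Suslina, 2003]. The rate $a_n$ is the classical sup-norm rate for Lipschitz regression in the plane [Stone, 1982, Tsybakov, 2009], and our surrogates are Lipschitz bumps of the usual size. That narrow parts of a domain slow down estimation, as in Proposition 1, is also a known phenomenon; see Bertin and Klutchnikoff [2026] for density estimation at cusps.

## 3 Setup: Unsigned Distances

Observations are i.i.d., and $P^n$ is the law of the sample. We write $z=(z_1,z_2)$ for a point of the plane and $B_2(x,\rho)$ for a closed Euclidean disc. The outer expectation $\mathbb E_P^*$ is the infimum of the expectations of measurable majorants.

**Definition 1** (Law class $\mathcal P_{\mathrm{NP}}(L,q)$). *For an integer $q\ge1$ and $L\ge4$, the class consists of the laws of $(Y,X)\in\mathbb R\times\mathbb R^2$ with $\mathbb EY^2<\infty$ that satisfy the following.*

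- ***(Design.)*** *The support $\mathcal X_P\subseteq[-L,L]^2$ of $X$ is compact, and its boundary has a Lipschitz parametrization by $[0,1]$. On $\mathcal X_P$, the density of $X$ is continuous with values in $[L^{-1},L]$.*
- ***(Regression.)*** *The function $\mu_P(z)=\mathbb E[Y\mid X=z]$ is $C^{q-1}$ on $\mathcal X_P$. Its derivatives of orders $0,\dots,q-1$ have norm at most $L$, and $D^{q-1}\mu_P$ is $L$-Lipschitz.*
- ***(Variance.)*** *On $\mathcal X_P$, the conditional variance of $Y$ is continuous with values in $[L^{-1},L]$.*

**Definition 2** (Unsigned risks). *A point-indexed rule is $\widehat\mu(x)=T_x(V_n(x))$, where each $T_x$ is a Borel map chosen independently of $P$. Its minimax risk is*

$$R_n^{\mathrm{PI}}=\inf_{\widehat\mu}\ \sup_{P\in\mathcal P_{\mathrm{NP}}(L,q)}\mathbb E_P^*\Big[\sup_{x\in\mathrm{bd}(\mathcal X_P)}|\widehat\mu(x)-\mu_P(x)|\Big].$$

*The common-map risk $R_n^{\mathrm{NP}}$ restricts the infimum to rules whose map $T_x$ does not depend on $x$. The fixed-support risk $R_n^{\mathrm{PI,fix}}$ instead restricts the supremum to laws with support*

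$$S=[-1/2,1/2]\times[0,1].$$

Thus $R_n^{\mathrm{NP}}\ge R_n^{\mathrm{PI}}\ge R_n^{\mathrm{PI,fix}}$. CS define $R_n^{\mathrm{NP}}$ with the completed expectation. The convention does not matter here, because our proofs bound the loss below by Borel functions.

## 4 Setup: Signed Distances with Known Geometry

The support is now partitioned into known Borel regions $\mathcal A_0,\mathcal A_1$, with interface $\mathcal B_P=\mathrm{bd}(\mathcal A_0)\cap\mathrm{bd}(\mathcal A_1)$. The observed outcome is $Y=Y(t)$ when $X\in\mathcal A_t$. The target is $\tau_P=\mu_1-\mu_0$, where $\mu_t(z)=\mathbb E[Y(t)\mid X=z]$. For $x\in\mathcal B_P$, the signed distance is

$$D_x=\big(\mathbf 1\{X\in\mathcal A_1\}-\mathbf 1\{X\in\mathcal A_0\}\big)\|X-x\|.$$

Put $I_1=[0,\infty)$, $I_0=(-\infty,0)$ and $r_p(u)=(1,u,\dots,u^p)^\top$. For a bandwidth $w>0$, define

$$K_{t,x}(w)=w^{-2}\mathbf 1\{D_x\in I_t,\ |D_x|\le w\},\qquad \Psi_{t,x}(w)=\mathbb E\big[K_{t,x}(w)\,r_p(D_x/w)\,r_p(D_x/w)^\top\big].$$

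**Definition 3** (Law class $\mathcal P_{12}(p,\nu,L)$). *For an integer $p\ge0$, $\nu\ge2$ and $L\ge4$, the class consists of the laws of $(Y(0),Y(1),X)$, with their regions, that satisfy the following for $t=0,1$.*

- ***(Design.)*** *The support is a square $[\underline x,\overline x]^2\subseteq[-L,L]^2$, on which the density is continuous with values in $[L^{-1},L]$.*
- ***(Regression.)*** *The function $\mu_t$ has a $C^{p+1}$ extension to a neighborhood of the support. On the support,*
$$\max_{|\alpha|\le p}\sup|\partial^\alpha\mu_t|+\max_{|\alpha|\le p}\mathrm{Lip}(\partial^\alpha\mu_t)\le L.$$
- ***(Moments.)*** *The conditional variance of $Y(t)$ is continuous with values in $[L^{-1},L]$, and $\mathbb E[|Y(t)|^{2+\nu}\mid X]\le L$.*
- ***(Geometry.)*** *The interface is a compact rectifiable curve in the interior of the support, with length in $[L^{-1},L]$. The traces of Euclidean discs on the support have VC index at most four.*
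- ***(Local conditions.)*** *For $x\in\mathcal B_P$ and $0<w\le L^{-1}$, one has $\lambda_{\min}(\Psi_{t,x}(w))\ge L^{-1}$. The set $\mathcal A_t\cap B_2(x,w)$ has area at least $w^2/L$. The arc-length integral of the density over $\{z\in\mathcal A_t:\|z-x\|=w\}$ is finite and positive.*

**Definition 4** (Signed risks). *A rule $\widehat\tau(x)$ is a Borel function of $((Y_i,D_{x,i}):i\le n)$. The function may depend on $x$ and on the regions, but not otherwise on $P$. The minimax risk is*

$$R_n^{\pm}=\inf_{\widehat\tau}\ \sup_{P\in\mathcal P_{12}(p,\nu,L)}\mathbb E_P^*\Big[\sup_{x\in\mathcal B_P}|\widehat\tau(x)-\tau_P(x)|\Big].$$

*The risk $R_n^{\pm,\mathrm{fix}}\le R_n^\pm$ restricts the supremum to the support $[-3,3]^2$ with $\mathcal A_1=[-1,1]\times[0,2]$.*

**Definition 5** (The estimator of CS). *Let $h=a_n$ and $B=h^{-1/3}$, and let $\psi_B$ be the projection onto $[-B,B]$. Let $\widehat\Psi_{t,x}$ be the sample version of $\Psi_{t,x}(h)$, and let $\widehat v_{t,x}$ be the sample mean of $K_{t,x}(h)\,r_p(D_x/h)\,\psi_B(Y)$. Set*

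$$\widehat\beta_{t,x}=\widehat\Psi_{t,x}^{-1}\widehat v_{t,x}\quad\text{if }\lambda_{\min}(\widehat\Psi_{t,x})\ge(2L)^{-1},$$

*and $\widehat\beta_{t,x}=0$ otherwise. With $e_1=(1,0,\dots,0)^\top$, the estimator $\widehat\tau^{\mathrm{LP}}(x)$ is the projection of $e_1^\top(\widehat\beta_{1,x}-\widehat\beta_{0,x})$ onto $[-2L,2L]$.*

This estimator is a Borel function of the signed-distance data, so it is a rule in the sense of Definition 4.

## 5 Main Results

The first result is the lower bound conjectured by CTY, in the point-indexed form of CS.

**Theorem 1** (Unsigned lower bound). *For every integer $q\ge1$ and every $L\ge4$,*

$$\liminf_{n\to\infty}\frac{R_n^{\mathrm{NP}}}{a_n}\ \ge\ \liminf_{n\to\infty}\frac{R_n^{\mathrm{PI}}}{a_n}\ \ge\ \liminf_{n\to\infty}\frac{R_n^{\mathrm{PI,fix}}}{a_n}\ \ge\ \frac1{16}.$$

The rate can be read off the surrogates. A bump whose height and radius are both of order $h$ has $\chi^2$-divergence of order $h^4$, and about $1/h$ such bumps fit along an edge. They stay undetectable while $nh^4$ is a small multiple of $\log(1/h)$. The order $q$ affects only how large $n$ must be for the alternatives to lie in the class.

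The second result is Theorem 3 of CS, with explicit constants. Let $\lambda_p$ be the smallest eigenvalue of the positive definite matrix $\int_0^1r_p(u)r_p(u)^\top u\,du$, and put $L_0(p)=48/\lambda_p$. The first diagonal entry of this matrix is $1/2$, so $L_0(p)\ge96$.

**Theorem 2** (Signed lower bound). *For every integer $p\ge0$, every $\nu\ge2$ and every $L\ge L_0(p)$,*

$$\liminf_{n\to\infty}\frac{R_n^{\pm}}{a_n}\ \ge\ \liminf_{n\to\infty}\frac{R_n^{\pm,\mathrm{fix}}}{a_n}\ \ge\ \frac1{96}.$$

The third result gives the conclusions of Proposition 1 and Theorem 4 of CS. Their identification, bias and maximal-inequality hypotheses are not needed.

**Theorem 3** (Matched signed rate). *For every integer $p\ge0$ and every $L\ge4$, there is a constant $C=C(p,L)$ such that, for all $\nu\ge2$ and all sufficiently large $n$,*

$$\sup_{P\in\mathcal P_{12}(p,\nu,L)}\mathbb E_P^*\Big[\sup_{x\in\mathcal B_P}|\widehat\tau^{\mathrm{LP}}(x)-\tau_P(x)|\Big]\le Ca_n.$$

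*If also $L\ge L_0(p)$, then*

$$\frac1{96}\le\liminf_{n\to\infty}\frac{R_n^\pm}{a_n}\le\limsup_{n\to\infty}\frac{R_n^\pm}{a_n}\le C.$$

## 6 Discussion and Extensions

The fixed support in Theorem 1 matters. Definition 1, which is the class used by CS, puts no lower bound on the thickness of the support. Over the whole class, the risk therefore does not tend to zero.

**Proposition 1** (Thin supports). *For every integer $q\ge1$, every $L\ge4$ and every $n\ge1$,*

$$R_n^{\mathrm{NP}}\ge R_n^{\mathrm{PI}}\ge\frac1{2\,q!}.$$

This already implies Theorems 1 and 2 of CS as they are literally stated. It also rules out the matching upper bound over the whole unsigned class, which they leave open. However, it has nothing to do with distances, since its proof applies equally to rules that see the covariates. The statement that measures the cost of using distances is the bound on a fixed square. The construction of CS also works on a fixed square, and our proof of Theorem 1 makes no use of thin supports.

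**Open questions.** Our alternatives, like those of CS, have densities that oscillate on the scale $a_n$. Both law classes permit this, but a class with a common modulus of continuity for the density would not. The proof does not address such classes. We also make no claim that the constants $1/16$ and $1/96$ are sharp.

# Appendices

## A A Second-Moment Inequality and a Half-Circle Identity

The first lemma says that no event separates a null law from many small disjoint perturbations of it.

**Lemma 1** (Disjoint bumps). *Let $Q_1,\dots,Q_M$ be probability laws with densities $1+g_1,\dots,1+g_M$ with respect to a probability law $P_0$. Suppose that $g_jg_k=0$ for $j\ne k$, and that $\int g_j^2\,dP_0\le\chi$ for every $j$. Then, for any events $A_1,\dots,A_M$ in the $n$-fold product space, with union $A$,*

$$P_0^n(A)+\max_jQ_j^n(A_j^c)\ \ge\ 1-\sqrt{e^{n\chi}/M}.$$

*Proof.* Write $Z_1,\dots,Z_n$ for the observations, and let $\Lambda=M^{-1}\sum_j\prod_{i\le n}(1+g_j(Z_i))$. Since $\int g_j\,dP_0=0$, under $P_0^n$ we have $\mathbb E\Lambda=1$ and

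$$\mathbb E\Lambda^2=\frac1{M^2}\sum_{j,k}\Big(1+\int g_jg_k\,dP_0\Big)^n\le1+\frac{e^{n\chi}}M.$$

By $A_j\subseteq A$ and the Cauchy–Schwarz inequality,

$$\min_jQ_j^n(A_j)\le\frac1M\sum_jQ_j^n(A)=\mathbb E[\Lambda\mathbf 1_A]\le P_0^n(A)+\mathbb E|\Lambda-1|\le P_0^n(A)+\sqrt{e^{n\chi}/M}.\qquad\square$$

The second lemma matches a wide smooth bump with a narrow one. Fix a $C^\infty$ function $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. Let $0<h\le1/8$ and $x=(s,0)$. In polar coordinates $z=x+\rho(\cos\theta,\sin\theta)$, define

$$m_x(z)=z_1+\frac h4\phi(\rho),\qquad f_x(z)=1-\frac{h\rho\,\phi(\rho)}{2\max\{\rho,h\}^2}\cos\theta,\qquad b_x(z)=\frac h4\Big(1-\frac{\rho^2}{h^2}\Big)_+ .$$

The function $f_x$ is continuous with values in $[1/2,3/2]$. The function $m_x$ is $C^\infty$, because $\phi(\rho)$ is constant near $x$. Each derivative of $m_x-z_1$ is $O(h)$, uniformly in $x$ and $z$. For $\rho\ge1/4$ we have $f_x=1$, $m_x=z_1$ and $b_x=0$.

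**Lemma 2** (Half-circle averages). *On every upper or lower half-circle centered at $x$, the average of $f_x$ is $1$, and the average of $f_xm_x$ equals the average of $z_1+b_x$.*

*Proof.* On such a half-circle, $\cos\theta$ has average $0$ and $\cos^2\theta$ has average $1/2$. This gives the first claim. Since $m_x=s+\frac h4\phi(\rho)+\rho\cos\theta$, the average of $f_xm_x$ is

$$s+\frac h4\phi(\rho)\Big(1-\frac{\rho^2}{\max\{\rho,h\}^2}\Big)=s+b_x,$$

where we used $\phi=1$ on $[0,h]$. This is also the average of $z_1+b_x$. $\square$

## B Signed-Distance Geometry and Concentration

Take the fixed regions of Definition 4. For functions $f$ and $m$ on $[-3,3]^2$, let $\widetilde P[f,m]$ be the following law. The score $X$ has density $f/36$. Given $X=z$, the outcomes $Y(0),Y(1)\in\{-1,1\}$ are independent, with means $0$ and $m(z)/6$.

**Lemma 3** (Class membership). *Let $\nu\ge2$, $L\ge L_0(p)$ and $x=(s,0)$ with $|s|\le1/4$. For all $h$ below a threshold depending only on $p$, the laws $\widetilde P[1,z_1]$ and $\widetilde P[f_x,m_x]$ belong to $\mathcal P_{12}(p,\nu,L)$.*

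*Proof.* Recall that $L\ge96$. The densities are continuous, lie in $[1/72,1/24]$, and integrate to one by Lemma 2. The means lie in $[-1/2,1/2]$, so the variances lie in $[3/4,1]$. All absolute moments equal $1$. The regressions are smooth, and the sum in the regression condition is at most $2/3+O(h)$. The interface is the boundary of a square, of length $8$. Planar discs shatter no four points [Dudley, 1979], which is the VC condition.

Let $x'$ be any interface point. Each region contains an open quarter-disc of radius $1$ with vertex $x'$. For $\mathcal A_1$ this holds because it is a square of side $2$. For $\mathcal A_0$ it holds because $\mathcal A_1$ is convex and $B_2(x',1)\subseteq[-3,3]^2$.

Hence, for $0<w\le1$, each set $\mathcal A_t\cap B_2(x',w)$ has area at least $\pi w^2/4$. For $w<1$, each arc in Definition 3 has length between $\pi w/2$ and $2\pi w$. Finally, for every unit vector $v$, polar coordinates give

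$$v^\top\Psi_{t,x'}(w)v\ \ge\ \frac1{72}\cdot\frac\pi2\int_0^1\big(v^\top r_p((2t-1)u)\big)^2u\,du\ \ge\ \frac{\pi\lambda_p}{144}\ \ge\ \frac1L.$$

For $t=0$, the sign is absorbed into the odd-degree coordinates of $v$. $\square$

The next lemma is used only for the upper bound. Write $\mathbb E_n$ for the sample mean, and take $h=a_n$ and $B=h^{-1/3}$.

**Lemma 4** (Sums over discs). *Let $P\in\mathcal P_{12}(p,\nu,L)$, $n\ge2$ and $h\le1/L$. There is a constant $C=C(L)$ and an event of probability at least $1-C/n$ on which*

$$\big|(\mathbb E_n-\mathbb E)\big[W\,\mathbf 1\{X\in\mathcal A_t\cap B_2(x,\rho)\}\big]\big|\le Ch^3$$

*for all $t\in\{0,1\}$, $x\in[-L,L]^2$, $0\le\rho\le h$ and $W\in\{1,\psi_B(Y)\}$.*

*Proof.* It suffices to treat $W=1$ and the positive and negative parts of $\psi_B(Y)$. These satisfy $0\le W\le B$ and $\mathbb E[W^2\mid X]\le1+L$.

Let $\mathcal D$ consist of the empty set and all discs with center in $h^2\mathbb Z^2\cap[-L-1,L+1]^2$ and radius in $h^2\mathbb Z\cap[0,2h]$. It has $O(h^{-5})=O(n^2)$ members. For $G\in\mathcal D$, the variable $W\mathbf 1\{X\in\mathcal A_t\cap G\}$ has variance at most $C_1h^2$, where $C_1=4\pi L(1+L)$. We have $Bh\le1$ and $nh^4=\log n$. By Bernstein's inequality, the sample mean of this variable deviates from its expectation by more than $C_2h^3$ with probability at most

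$$2\exp\Big(-\frac{C_2^2\log n}{2C_1+C_2}\Big).$$

Choose $C_2$ so that this is at most $2n^{-3}$. A union bound controls all $G$, $t$ and $W$ outside an event of probability $O(1/n)$.

Given $B_2(x,\rho)$, choose a grid center within $h^2$ of $x$. Round $\rho+h^2$ up and $\rho-h^2$ down to multiples of $h^2$. This gives $G^-\subseteq B_2(x,\rho)\subseteq G^+$ with $G^\pm\in\mathcal D$, where $G^-$ is empty if $\rho<h^2$. The set $G^+\setminus G^-$ has area at most $16\pi h^3$, so $\mathbb E[W\mathbf 1\{X\in G^+\setminus G^-\}]=O(h^3)$. Since $W\ge0$, the bounds for $G^-$ and $G^+$ give the bound for the disc between them. $\square$

## C Verification Note

The proofs in this paper have not been machine checked. They use no result of CS or CTY. The proof of Theorem 1 cites nothing. The signed results use two published facts.

- Closed discs in $\mathbb R^2$ shatter no set of four points [Dudley, 1979].
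- Bernstein's inequality [Boucheron et al., 2013, Section 2.8]: for i.i.d. variables $\xi_i\in[0,B]$ with variance at most $\sigma^2$, and for $u>0$,
$$\Pr\{|\mathbb E_n\xi-\mathbb E\xi|>u\}\le2\exp\{-nu^2/(2\sigma^2+2Bu/3)\}.$$

## D Proofs of the main results

*Proof of Theorem 1.* Let $h=a_n$, with $n$ large. Put $M=\lceil1/(4h)\rceil$, and take the points

$$x_j=(s_j,0),\qquad s_j=-\tfrac14+2h(j-1),\qquad 1\le j\le M.$$

They lie on the bottom edge of $S$ and are spaced $2h$ apart. Since $|s_j|\le1/4$, each disc $B_2(x_j,1/4)$ meets $S$ in exactly its upper half.

*Step 1: the laws.* Let $P[f,m]$ be the law under which $X$ has density $f$ on $S$ and $Y\in\{-1,1\}$ has conditional mean $m(X)$. Its density at $(y,z)$ is $\frac12f(z)(1+ym(z))$. Define

$$P_0=P[1,z_1],\qquad P_j=P[f_{x_j},m_{x_j}],\qquad Q_j=P[1,z_1+b_{x_j}].$$

By Lemma 2, $f_{x_j}$ integrates to one over $S$.

The laws $P_0$ and $P_j$ belong to $\mathcal P_{\mathrm{NP}}(L,q)$ for large $n$. Their design densities are continuous and lie in $[1/2,3/2]$. Their regressions $m$ satisfy $|m|\le3/4$, so the variances $1-m^2$ lie in $[7/16,1]$. All derivatives of $m$ up to order $q$ have norm at most $1+O(h)\le4$, and $S$ is convex, which gives the Lipschitz condition. The surrogates $Q_j$ are not required to belong to the class.

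*Step 2: $P_j$ and $Q_j$ look the same from $x_j$.* Their densities coincide outside $B_2(x_j,1/4)$. Inside it, Lemma 2 shows that for each $y$ the two densities have equal integrals over every upper half-circle centered at $x_j$. Hence

$$(Y,\|X-x_j\|)\ \text{ has the same law under }P_j\text{ and }Q_j.\tag{1}$$

*Step 3: the surrogates satisfy Lemma 1.* We have $dQ_j/dP_0=1+g_j$ with

$$g_j(y,z)=\frac{y\,b_{x_j}(z)}{1+yz_1}.$$

This vanishes unless $\|z-x_j\|<h$, so $g_jg_k=0$ for $j\ne k$. Moreover,

$$\int g_j^2\,dP_0=\int_S\frac{b_{x_j}(z)^2}{1-z_1^2}\,dz\le\frac43\cdot\frac{h^2}{16}\cdot\frac{\pi h^2}2\le\frac{h^4}7.$$

With $\chi=h^4/7$ we have $e^{n\chi}=n^{1/7}$. The error term of Lemma 1 is therefore at most $\varepsilon_n=(4a_nn^{1/7})^{1/2}$, which tends to $0$.

*Step 4: the risk.* Fix a point-indexed rule, and set

$$A_j=\{\widehat\mu(x_j)\ge s_j+h/8\},\qquad A=\bigcup_jA_j.$$

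Under $P_0$ the target at $x_j$ is $s_j$, so the loss is at least $h/8$ on $A$. Under $P_j$ the target at $x_j$ is $s_j+h/4$, so the loss is at least $h/8$ on $A_j^c$. The event $A_j$ depends only on $V_n(x_j)$, so (1) gives $P_j^n(A_j^c)=Q_j^n(A_j^c)$. By Lemma 1, the largest of the risks at $P_0,P_1,\dots,P_M$ is at least

$$\frac h8\max\Big\{P_0^n(A),\ \max_jQ_j^n(A_j^c)\Big\}\ \ge\ \frac h{16}(1-\varepsilon_n).$$

The rule was arbitrary, so $R_n^{\mathrm{PI,fix}}\ge(1-\varepsilon_n)a_n/16$. The other two risks are at least as large. $\square$

*Proof of Theorem 2.* Keep $h$, $M$, $x_j$ and $\varepsilon_n$ from the preceding proof. Define $P_0$, $P_j$ and $Q_j$ as in Step 1, with $\widetilde P[\cdot,\cdot]$ in place of $P[\cdot,\cdot]$. By Lemma 3, $P_0$ and $P_j$ belong to the class for large $n$. They have the same regions, so a rule uses the same maps under all of them. We apply Lemma 1 to the observed pair $(Y,X)$, whose density under $\widetilde P[f,m]$ is

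$$\tfrac1{72}f(z)\big(1+y\,\mathbf 1_{\mathcal A_1}(z)\,m(z)/6\big).$$

Outside $B_2(x_j,1/4)$, the densities of $P_j$ and $Q_j$ coincide. Inside it, $D_{x_j}$ equals $\rho$ on the upper half-circle of radius $\rho$, and $-\rho$ on the lower one. By Lemma 2, the two densities have equal integrals over each of these half-circles. Hence $(Y,D_{x_j})$ has the same law under $P_j$ and $Q_j$.

Now $g_j=\mathbf 1_{\mathcal A_1}\,y\,b_{x_j}/(6+yz_1)$. Again $g_jg_k=0$ for $j\ne k$, and

$$\int g_j^2\,dP_0=\frac1{36}\int_{\mathcal A_1}\frac{b_{x_j}(z)^2}{36-z_1^2}\,dz\le\frac{h^4}7.$$

The target at $x_j$ is $s_j/6$ under $P_0$ and $s_j/6+h/24$ under $P_j$. Step 4, with $A_j=\{\widehat\tau(x_j)\ge s_j/6+h/48\}$, gives $R_n^{\pm,\mathrm{fix}}\ge(1-\varepsilon_n)a_n/96$. $\square$

*Proof of Theorem 3.* Let $h=a_n$. All implied constants, and the threshold for $n$, depend only on $p$ and $L$. Work on the event of Lemma 4. The interface has zero area, so we may also assume that no $X_i$ lies on it. Then $D_{x,i}\in I_t$ exactly when $X_i\in\mathcal A_t$, and in that case $D_{x,i}=(2t-1)\|X_i-x\|$.

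*Step 1: sampling error.* For $k\ge1$ and $\rho\ge0$,

$$(\rho/h)^k\,\mathbf 1\{\rho\le h\}=\int_0^1ku^{k-1}\big(\mathbf 1\{\rho\le h\}-\mathbf 1\{\rho\le uh\}\big)\,du.$$

By this identity and Lemma 4, every entry of $\widehat\Psi_{t,x}-\Psi_{t,x}(h)$ and of $\widehat v_{t,x}-\mathbb E\widehat v_{t,x}$ is $O(h)$, uniformly in $t$ and $x\in\mathcal B_P$. In particular, $\lambda_{\min}(\widehat\Psi_{t,x})\ge L^{-1}-O(h)\ge(2L)^{-1}$ for large $n$.

*Step 2: bias.* Since $B\ge1$ and $\nu\ge2$, we have $|y-\psi_B(y)|\le B^{-3}|y|^{2+\nu}=h|y|^{2+\nu}$. Also, $\mu_t$ is $L$-Lipschitz. So $|\mathbb E[\psi_B(Y)\mid X=z]-\mu_t(x)|\le2Lh$ for almost every $z\in\mathcal A_t\cap B_2(x,h)$. Because $\mathbb EK_{t,x}(h)\le\pi L$, every entry of

$$\mathbb E\widehat v_{t,x}-\mu_t(x)\Psi_{t,x}(h)e_1=\mathbb E\big[K_{t,x}(h)\,r_p(D_x/h)\,(\psi_B(Y)-\mu_t(x))\big]$$

is $O(h)$.

*Step 3: the risk.* Steps 1 and 2, with $|\mu_t|\le L$, give

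$$\widehat\beta_{t,x}-\mu_t(x)e_1=\widehat\Psi_{t,x}^{-1}\big(\widehat v_{t,x}-\mu_t(x)\widehat\Psi_{t,x}e_1\big)=O(h),$$

uniformly in $t$ and $x$. Since $|\tau_P|\le2L$, projecting onto $[-2L,2L]$ does not increase the error. The loss is thus $O(h)$ on an event of probability $1-O(1/n)$, and it is at most $4L$ everywhere. The outer risk is $O(h)+O(1/n)=O(a_n)$. The two-sided bound follows from Theorem 2. $\square$

*Proof of Proposition 1.* For $0<\epsilon<1$, let $X$ be uniform on the polygon

$$([-1,0]\times[0,1])\cup([0,1]\times[0,\epsilon]).$$

Consider the two laws under which $Y\in\{-1,1\}$ has conditional mean $\pm(z_1)_+^q/(2\,q!)$. The density lies in $[1/2,1]$ and the variance in $[3/4,1]$. The derivative and Lipschitz bounds hold with constant $1/2$. So both laws belong to $\mathcal P_{\mathrm{NP}}(L,q)$.

The two sample distributions coincide on the event that no $X_i$ has a positive first coordinate. This event has probability $(1+\epsilon)^{-n}$. At the boundary point $(1,0)$, the two targets differ by $1/q!$. By the triangle inequality, the two risks of any rule sum to at least $(1+\epsilon)^{-n}/q!$. Letting $\epsilon\to0$ completes the proof. $\square$

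# References

Karine Bertin and Nicolas Klutchnikoff. A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359, 2026.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Matias D. Cattaneo, Rocio Titiunik, and Ruiqi Rae Yu. Estimation and inference in boundary discontinuity designs: Distance-based methods. *Journal of Econometrics*, 256:106266, 2026. arXiv:2510.26051.

CausalSmith. Uniform expected risk for distance-based boundary regression designs. Manuscript, August 25, 2026.

Richard M. Dudley. Balls in $\mathbb R^k$ do not cut all subsets of $k+2$ points. *Advances in Mathematics*, 31(3):306–308, 1979.

Jinyong Hahn, Petra Todd, and Wilbert van der Klaauw. Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica*, 69(1):201–209, 2001.

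Yuri I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics*, 2, 1993.

Yuri I. Ingster and Irina A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Luke J. Keele and Rocio Titiunik. Geographic boundaries as regression discontinuities. *Political Analysis*, 23(1):127–155, 2015.

Oleg V. Lepski and Alexandre B. Tsybakov. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probability Theory and Related Fields*, 117(1):17–48, 2000.

John P. Papay, John B. Willett, and Richard J. Murnane. Extending the regression-discontinuity approach to multiple assignment variables. *Journal of Econometrics*, 161(2):203–207, 2011.

Sean F. Reardon and Joseph P. Robinson. Regression discontinuity designs with multiple rating-score variables. *Journal of Research on Educational Effectiveness*, 5(1):83–104, 2012.

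Charles J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10(4):1040–1053, 1982.

Donald L. Thistlethwaite and Donald T. Campbell. Regression-discontinuity analysis: An alternative to the ex post facto experiment. *Journal of Educational Psychology*, 51(6):309–317, 1960.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
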